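\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\sN}{\mathsf{N}}\newcommand{\sT}{\mathsf{T}}
\newcommand{\sE}{\mathsf{E}}\newcommand{\sA}{\mathsf{A}}
\newcommand{\sM}{\mathsf{M}}\newcommand{\sK}{\mathsf{K}}
\newcommand{\R}{\mathbb{R}}\newcommand{\MSE}{\mathtt{MSE}}
\newcommand{\ba}{\mathbf{a}}\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}
\title{Differentially Private Secure Multiplication with Zero Error and the Optimal Number of Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the multiplication of $\sM$ private real inputs by $\sN$ nodes, each of which receives the inputs with additive noise and returns their product. The view of any $\sT$ nodes must be $\epsilon$-differentially private, up to $\sE$ outputs are erased, and up to $\sA$ are adversarial. For $\sM=2$ and $\sN\ge\sT+\sE+2\sA+1$, Hu and Cadambe achieved a positive mean square error that matches the converse for linear decoders. We show that nonlinear decoding removes this error. For every $\sT\ge2$ and $\epsilon>0$, the product can be recovered exactly, in the same model and with the same number of nodes. For general $\sM$, zero error is achievable if and only if $\sN\ge\max\{\sT,\sM\}+\sE+2\sA+1$, whereas real-valued Shamir sharing uses $\sM\sT+\sE+2\sA+1$ nodes. A second, explicit scheme reaches error $\gamma$ on inputs with bounded fourth moments, using $O(\log(1/\gamma))$ bits of precision at the nodes. It requires $\sN\ge\max\{\sT+1,\sM\}+\sE+2\sA$, which is also necessary. Our converses hold for arbitrary decoders.
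\end{abstract}

\section{Introduction}
In secure multi-party computation, a group of nodes evaluates a function of inputs that no small coalition is allowed to learn. The standard tool for multiplication is Shamir's secret sharing \cite{shamir,bgw}. Each input is hidden in the constant term of a random polynomial of degree $\sT$, and each node multiplies the evaluations it holds. With $\sM$ inputs the results lie on a polynomial of degree $\sM\sT$. One round therefore takes $\sM\sT+1$ nodes, or $\sM\sT+\sE+2\sA+1$ nodes if $\sE$ results may be erased and $\sA$ may be falsified.

Cadambe, Devulapalli, Jeong and Calmon \cite{cadambe} asked what fewer nodes can do when the inputs are real and secrecy is relaxed to differential privacy (DP) \cite{dwork}. Let $\eta$ bound the second moments of the inputs, let $\sigma^*(\epsilon)^2$ be the least variance of an $\epsilon$-DP additive noise, and put $\mathtt{SNR}^*=\eta/\sigma^*(\epsilon)^2$. For $\sM=2$ and $\sT<\sN\le2\sT$, they showed that the optimal mean square error of a linear decoder is
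\begin{equation}\label{eq:old}
\frac{\eta^{\sM}}{(1+\mathtt{SNR}^*)^{\sM}}.
\end{equation}
Hu and Cadambe \cite{hu25} added erasures and adversaries, in a model that permits any decoding function. Their main result is that \eqref{eq:old} can still be approached for $\sM=2$ when $\sN\ge\sT+\sE+2\sA+1$. They later treated general $\sM$ with linear decoders and no faults \cite{hu26}. There \eqref{eq:old} is a lower bound for $\sM\le\sN\le\sM\sT$, and it can be approached when $\sN\ge(\sM-1)\sT+1$. As $\epsilon\to0$, \eqref{eq:old} tends to $\eta^\sM$, the error of always answering zero. These results leave open whether the loss comes from privacy or from the linearity of the decoder.

We show that it comes from linearity. In the model of \cite{hu25}, and under the same condition on $\sN$, the bound \eqref{eq:old} can be replaced by zero for every $\sT\ge2$. For all $\sM,\sT,\sE,\sA$ we determine the least number of nodes that allows zero error, and the least number that allows arbitrarily small error on bounded inputs. Both depend on the maximum of $\sM$ and $\sT$ instead of their product. The idea is to give every node the same noisy copy of an input, plus a \emph{tag} that encodes a finite-field Shamir share of the noise. The tags are designed to remain identifiable after multiplication, so that the decoder can reconstruct the noise and subtract it.

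\emph{Related works:}
The closest works are \cite{cadambe,hu25,hu26}. We take from them the model and the use of one common DP noise with node-dependent perturbations. Analog versions of Shamir and Lagrange coding are studied in \cite{soleymani,sharma}, with a number of nodes determined by the degree of the product polynomial. Masking data and secret-sharing the mask is a familiar cryptographic device \cite{krawczyk,bonawitz}. The difficulty here is that the shares must travel inside input-independent additive noise, and each node returns only one product. In analog compression \cite{wu,alberti}, a signal can be recovered from any number of generic linear measurements that exceeds its dimension. This suggests that $\sM+1$ outputs should determine $\sM$ reals together with tags from a very thin set. Our measurements are fixed and nonlinear, so a separate proof is needed. Separating real signals by arithmetic independence is also the principle of real interference alignment \cite{motahari}.

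\emph{Notations:}
System parameters are set in sans-serif, and vectors and matrices in bold. We write $[n]=\{1,\dots,n\}$, and $\by_{\mathcal I}$ for the restriction of $\by$ to the index set $\mathcal I$. The field with $q$ elements is $\mathbb F_q$. Nodes are indexed by $i$ and inputs by $j$.

\section{System Model and Main Results}
We state the model of \cite{hu25} for $\sM\ge2$ inputs, as in \cite{hu26}, and then give the results.

\subsection{System Model}
Fix $\sT\ge1$, $\sE,\sA\ge0$ and $\eta,\epsilon>0$. A law $P$ of the input $\mathbf A=(A_1,\dots,A_\sM)\in\R^\sM$ is \emph{admissible} if the $A_j$ are independent and $\mathbb E[A_j^2]\le\eta$. Node $i\in[\sN]$ stores $A_j+R_{ij}$ for each $j\in[\sM]$. The noise matrix $\mathbf R=(R_{ij})$ has zero mean, is independent of $\mathbf A$, and has mutually independent columns. Put
\begin{equation}
\pi(\ba)=\prod_{j=1}^{\sM}a_j,\qquad F_i(\ba,\br)=\prod_{j=1}^{\sM}(a_j+r_{ij}).
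\end{equation}
Node $i$ outputs $F_i(\mathbf A,\mathbf R)$, and the goal is to estimate $\pi(\mathbf A)$.

Let $\mathcal E$ be the set of erased nodes and $\mathcal A$ the set of adversarial nodes, with $|\mathcal E|\le\sE$ and $|\mathcal A|\le\sA$. All other nodes are \emph{honest}. Let $\mathcal Y_{\mathcal E,\mathcal A}(\ba,\br)$ be the set of words $\by\in(\R\cup\{\bot\})^\sN$ with $y_i=\bot$ on $\mathcal E$ and $y_i=F_i(\ba,\br)$ at the honest nodes. A \emph{coding scheme} $\mathcal C$ consists of the law of $\mathbf R$ and a Borel decoder $d:(\R\cup\{\bot\})^\sN\to\R$. The decoder is not given $P$, $\mathcal A$, or the realization of $\mathbf R$.

\begin{Definition}[Mean square error]
Let $\Delta_{\mathcal E,\mathcal A}(\ba,\br)=\sup\{|d(\by)-\pi(\ba)|:\by\in\mathcal Y_{\mathcal E,\mathcal A}(\ba,\br)\}$. Define\footnote{The sets $\{\Delta_{\mathcal E,\mathcal A}>t\}$ are projections of Borel sets. They are therefore universally measurable, and the expectation is well defined.}
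\begin{equation}
\MSE_P(\mathcal C)=\max_{\mathcal E,\mathcal A}\mathbb E\big[\Delta_{\mathcal E,\mathcal A}(\mathbf A,\mathbf R)^2\big],\qquad
\MSE(\mathcal C)=\sup_{P\text{ admissible}}\MSE_P(\mathcal C).
\end{equation}
\end{Definition}
The supremum over $\by$ is inside the expectation, so the adversary knows all inputs and all noise.

\begin{Definition}[$\sT$-node $\epsilon$-DP]
A scheme is $\sT$-node $\epsilon$-DP if
\begin{equation}
\mathbb P\big((a+R_{ij})_{i\in\mathcal T}\in\mathcal B\big)\le e^\epsilon\,\mathbb P\big((a'+R_{ij})_{i\in\mathcal T}\in\mathcal B\big)
\end{equation}
for every $j$, every set $\mathcal T$ of at most $\sT$ nodes, every Borel set $\mathcal B$, and all reals $a,a'$ with $|a-a'|\le1$.
\end{Definition}

A real random variable $W$ is an \emph{$\epsilon$-DP noise} if $a+W$ and $a'+W$ satisfy the same inequality. The infimum of the variances of such noises is $\sigma^*(\epsilon)^2$, which is computed in \cite{geng}. Throughout we write
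\begin{equation}
\sK=\sN-\sE-2\sA.
\end{equation}

\subsection{Main Results}
Our main theorem gives exact recovery at every privacy level.

\begin{theorem}\label{thm:exact}
Let $\sN\ge\max\{\sT,\sM\}+\sE+2\sA+1$. For all $\epsilon,\gamma>0$ there is a $\sT$-node $\epsilon$-DP scheme $\mathcal C$ with
\begin{equation}
\MSE(\mathcal C)=0\qquad\text{and}\qquad \mathbb E[R_{ij}^2]\le\sigma^*(\epsilon)^2+\gamma\quad\text{for all }i,j.
\end{equation}
In fact, for every $\ba\in\R^\sM$, with probability one the decoder returns $\pi(\ba)$ under all permitted erasures and adversarial actions.
\end{theorem}

This scheme uses exact real numbers, and we do not claim that its decoder is efficient. The next theorem shows that the gain over \eqref{eq:old} survives at finite precision.

\begin{theorem}\label{thm:finite}
Let $\sN\ge\max\{\sT+1,\sM\}+\sE+2\sA$. For every $\epsilon>0$ there is an explicit sequence of $\sT$-node $\epsilon$-DP schemes $\mathcal C_n$ with the following properties.
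\begin{enumerate}
\item[(a)] $\MSE_P(\mathcal C_n)\to0$ for every admissible $P$.
\item[(b)] If also $\mathbb E[A_j^4]\le\kappa$ for all $j$, then $\MSE_P(\mathcal C_n)\le c/n^2$, where $c$ depends only on $\sN,\sM,\epsilon,\kappa$.
\end{enumerate}
Both remain true if each honest output suffers an arbitrary relative error of at most $n^{-2\sM-5}$.
\end{theorem}

Theorems \ref{thm:exact} and \ref{thm:finite} are proved in Section \ref{sec:schemes}. Neither condition on $\sN$ can be weakened.

\begin{theorem}\label{thm:converse}
Let $\mathcal C$ be $\sT$-node $\epsilon$-DP, with any decoder. In each case below, the bound holds for some admissible $P$ supported on $[-\sqrt\eta,\sqrt\eta]^\sM$.
\begin{enumerate}
\item[(a)] If $\sN\le\sT+\sE+2\sA$, then $\MSE_P(\mathcal C)\ge e^{-2-\epsilon}\eta^{\sM-1}\min\{\eta,\epsilon^{-2}\}$.
\item[(b)] If $\sN<\sM+\sE+2\sA$, then $\MSE_P(\mathcal C)\ge c'$, where $c'>0$ depends only on $\sM,\epsilon,\eta$.
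\item[(c)] If $\sN=\sM+\sE+2\sA$, then $\MSE_P(\mathcal C)>0$.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{sec:converse}. Hence zero error is achievable if and only if $\sK\ge\max\{\sT,\sM\}+1$. Arbitrarily small error on bounded inputs is achievable if and only if $\sK\ge\max\{\sT+1,\sM\}$.

\begin{Remark}
For $\sM=2$ and $\sT\ge2$, Theorem \ref{thm:exact} has the hypothesis of \cite[Theorem 2]{hu25} and replaces its error bound by zero. For example, with $\sT=5$ and $\sE=\sA=2$, the $12$ nodes simulated there suffice for zero error, while Shamir sharing uses $17$. For $\sE=\sA=0$, the theorem gives zero error throughout $\max\{\sT,\sM\}<\sN\le\sM\sT$, where linear decoders incur at least \eqref{eq:old} \cite[Theorem 2]{hu26}. The noise power is optimal up to $\gamma$, since every $R_{ij}$ must be an $\epsilon$-DP noise.
\end{Remark}

\begin{Remark}
The one case of \cite[Theorem 2]{hu25} with $\sT\ge1$ that Theorem \ref{thm:exact} omits is $\sT=1$, $\sN=\sE+2\sA+2$. There zero error is impossible by Theorem \ref{thm:converse}(c), and Theorem \ref{thm:finite} drives the error to zero for every admissible law. We prove that this convergence is uniform under a fourth moment bound, and do not claim uniformity under the second moment bound alone.
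\end{Remark}

\begin{Remark}
As in \cite{cadambe,hu25,hu26}, privacy is required against the nodes and not against the decoder. Our decoders recover the individual inputs on the way to the product. In an application that requires a linear decoder, the converses of \cite{cadambe,hu26} still apply.
\end{Remark}

\section{Proposed Coding Schemes}\label{sec:schemes}
Section \ref{sec:coding} defines two schemes and Section \ref{sec:dp} proves their privacy. Section \ref{sec:accuracy} shows what the honest outputs determine. Section \ref{sec:correction} builds the decoders and completes the proofs of Theorems \ref{thm:exact} and \ref{thm:finite}.

\subsection{Coding Schemes}\label{sec:coding}
Both schemes have the form
\begin{equation}\label{eq:form}
R_{ij}=W_j+U_{ij},
\end{equation}
where $W_j$ is a centered $\epsilon$-DP noise and $U_{ij}$ is the tag. All random choices are independent for different $j$. Put $X_j=A_j+W_j$, so that node $i$ outputs $\prod_j(X_j+U_{ij})$.

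Let $q>\sN$ be prime. The \emph{shares} of a secret $m_j\in\mathbb F_q$ are
\begin{equation}\label{eq:shamir}
s_{ij}=m_j+\sum_{t=1}^{\sT}i^t\,\Gamma_{jt},\qquad i\in[\sN],
\end{equation}
where the $\Gamma_{jt}\in\mathbb F_q$ are uniform and independent of each other and of all other choices. Any $\sT$ shares are jointly uniform whatever the secret is, and any $\sT+1$ shares determine $m_j$ and the $\Gamma_{jt}$ \cite{shamir}. Applied coordinatewise, the same holds in the sequence space $\Sigma=\mathbb F_q^{\mathbb N}$, with its product topology and uniform product measure.

\emph{Scheme I (exact recovery).}
There is a set $\mathcal P\subset\R$ that is homeomorphic to the Cantor set and algebraically independent over $\mathbb Q$ \cite{neumann,mycielski}. A finite disjoint union of copies of $\Sigma$ is also homeomorphic to the Cantor set \cite[Theorem 7.4]{kechris}. Using $\sN\sM+1$ copies, we obtain continuous injections $g_{ij}:\Sigma\to\mathcal P$ with disjoint images that leave infinitely many points of $\mathcal P$ unused. Let $\mathcal K$ be the union of these images, a compact set, and let $\mathbb L=\mathbb Q(\mathcal K)$ be the field it generates.

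Read $s\in\Sigma$ as the digit sequence of a $q$-adic integer, and let $s^+$ be the result of adding $1$ with carries. The map $s\mapsto s^+$ is a homeomorphism that preserves the uniform measure and has no periodic point. Define
\begin{equation}
u_{ij}(s)=\lambda\big(g_{ij}(s^+)-g_{ij}(s)\big)\in\mathbb L,
\end{equation}
where $\lambda>0$ is a rational number so small that $u_{ij}(s)^2\le\gamma/2$ for all $i,j,s$. Then $u_{ij}(s)$ has mean zero for uniform $s$. Moreover,
\begin{equation}\label{eq:indep}
\text{the family }\big(u_{ij}(s)\big)_{i\in[\sN],\,j\in[\sM],\,s\in\Sigma}\text{ is algebraically independent over }\mathbb Q.
\end{equation}
Indeed, the pairs $\{s,s^+\}$ are the distinct edges of a graph without cycles. So the $u_{ij}(s)$ are linearly independent rational linear forms in algebraically independent numbers, which gives \eqref{eq:indep}.

Choose $W_j$ with variance at most $\sigma^*(\epsilon)^2+\gamma/2$. Fix a Borel injection $\beta:\R\to\Sigma$, such as the base-$q$ expansion of $1/(1+e^{-w})$. Share the secret $m_j=\beta(W_j)$ by \eqref{eq:shamir}, and set $U_{ij}=u_{ij}(s_{ij})$.

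\emph{Scheme II (finite precision).}
For $n\ge\sN$, take a prime $q\in[6n^2,12n^2]$ and put $L=q^{\sM+2}$. Let $W_j$ have the Laplace density $\frac\epsilon2e^{-\epsilon|w|}$, and let $\hat W_j$ be a nearest point to $W_j$ in $\{k/n:k\in\mathbb Z,\ |k|\le n^2\}$. Let $\zeta_j\in\{-1,1\}$ be an independent uniform sign. The pair $(\zeta_j,\hat W_j)$ takes $4n^2+2\le q$ values, so a fixed injective labeling turns it into a secret $m_j\in\mathbb F_q$. Regard its shares as integers in $\{0,\dots,q-1\}$, and set
\begin{equation}\label{eq:tag2}
U_{ij}=\zeta_j\,L\,i^{1-j}\exp\big(s_{ij}\,q^{-j-1}\big).
\end{equation}

In Scheme I the tags come from a very thin set. Informally, $\sM$ outputs pay for the unknowns $X_1,\dots,X_\sM$, and one more identifies the tags. In Scheme II the tags are large. The leading digits of the logarithm of an output list the shares of that node, and the later digits give a symbol of a real Reed--Solomon encoding of the $X_j$.

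\subsection{Differential Privacy Analysis}\label{sec:dp}
Let $|\mathcal T|\le\sT$. In Scheme I the shares $(s_{ij})_{i\in\mathcal T}$ are independent of $W_j$. In Scheme II these shares, $\zeta_j$ and $W_j$ are mutually independent. In both cases $(U_{ij})_{i\in\mathcal T}$ is independent of $W_j$. Conditionally on these tags, the view $(a+W_j+U_{ij})_{i\in\mathcal T}$ is a fixed function of $a+W_j$, so it satisfies the $\epsilon$-DP inequality. Averaging over the tags proves $\sT$-node $\epsilon$-DP.

The noise also meets the other requirements of the model. Its columns are independent by construction. Each tag has mean zero: in Scheme I because $s_{ij}$ is uniform, and in Scheme II because $\zeta_j$ is independent of $s_{ij}$. In Scheme I we also have $\mathbb E[R_{ij}^2]=\mathbb E[W_j^2]+\mathbb E[U_{ij}^2]\le\sigma^*(\epsilon)^2+\gamma$.

The following elementary fact is used in both the achievability and the converse.

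\begin{lemma}\label{lem:density}
Every $\epsilon$-DP noise $W$ has a density bounded by $e^\epsilon$.
\end{lemma}
\begin{proof}
The $m$ translates of $[t,t+1/m)$ by $0,1/m,\dots,(m-1)/m$ are disjoint, and each has probability at least $e^{-\epsilon}\,\mathbb P(W\in[t,t+1/m))$. Hence $\mathbb P(W\in[t,t+1/m))\le e^\epsilon/m$ for all $t$ and $m$. The distribution function of $W$ is therefore $e^\epsilon$-Lipschitz.
\end{proof}

\subsection{Accuracy Analysis}\label{sec:accuracy}
Consider Scheme I. Call $\bx\in\R^\sM$ \emph{generic} if no nonzero polynomial with coefficients in $\mathbb L$ vanishes at $\bx$, and let $\mathcal G$ be the set of generic points. Although $\mathbb L$ is uncountable, almost every point is generic.

\begin{Proposition}\label{prop:generic}
The set $\mathcal G$ is Borel, and its complement has Lebesgue measure zero.
\end{Proposition}
\begin{proof}
See Appendix \ref{app:generic}.
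\end{proof}

The key step is that, at a generic point, any $\sM+1$ outputs determine both the point and the shares of those nodes.

\begin{Proposition}\label{prop:rigid}
Let $\mathcal I$ be a set of $\sM+1$ nodes, and let $\bs,\bs'\in\Sigma^{\mathcal I\times[\sM]}$ be arbitrary arrays. If $\bx\in\mathcal G$, $\bx'\in\R^\sM$ and
\begin{equation}
\prod_{j}\big(x_j+u_{ij}(s_{ij})\big)=\prod_{j}\big(x'_j+u_{ij}(s'_{ij})\big)\qquad\text{for all }i\in\mathcal I,
\end{equation}
then $\bx=\bx'$ and $\bs=\bs'$.
\end{Proposition}
\begin{proof}
See Appendix \ref{app:rigid}.
\end{proof}

Now consider Scheme II. In its analysis, the constants in $O(\cdot)$ and the meaning of ``large $n$'' depend only on $\sN$ and $\sM$. Let $\mathcal H_n$ be the event that $|A_j|\le n$ and $|W_j|\le n$ for all $j$. For a received value $y_i\notin\{0,\bot\}$, define
\begin{equation}\label{eq:Z}
Z_i=q^{\sM+1}\Big(\ln|y_i|-\sum_{j}\ln(L\,i^{1-j})\Big),\qquad k_i=\lfloor Z_i+1/2\rfloor,\qquad h_i=q(Z_i-k_i).
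\end{equation}

\begin{Proposition}\label{prop:digits}
Let $p(z)=\sum_{j=1}^{\sM}\zeta_jX_jz^{j-1}$. Suppose that $n$ is large, $\mathcal H_n$ holds, and $y_i=(1+\rho_i)F_i(\mathbf A,\mathbf R)$ with $|\rho_i|\le n^{-2\sM-5}$. Then $y_i\ne0$ and
\begin{equation}
k_i=\sum_{j=1}^{\sM}s_{ij}\,q^{\sM-j},\qquad h_i=p(i)+O(1/n).
\end{equation}
\end{Proposition}
\begin{proof}
We have $|X_j|\le2n$ and $0\le s_{ij}q^{-j-1}<1/q$. By \eqref{eq:tag2},
\[
\frac{X_j}{U_{ij}}=\frac{\zeta_jX_j\,i^{j-1}+O(n/q)}{L}=O(n/L).
\]
Hence $y_i=(1+\rho_i)\prod_jU_{ij}(1+X_j/U_{ij})$ is nonzero. Taking logarithms and using $\ln(1+t)=t+O(t^2)$ gives
\[
Z_i=\sum_js_{ij}\,q^{\sM-j}+\frac1q\Big(p(i)+O(n/q)+O(n^2/L)+O(L|\rho_i|)\Big).
\]
Each of the three error terms is $O(1/n)$, since $6n^2\le q\le12n^2$ and $L=q^{\sM+2}$. Also $p(i)/q=O(1/n)$. For large $n$, the first sum is therefore the integer nearest to $Z_i$, and both claims follow.
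\end{proof}

\subsection{Error Correction Methods}\label{sec:correction}
Both decoders rely on the same count. At least $\sN-\sE-\sA$ nodes are honest, and any $\sN-\sE-\sA$ non-erased nodes include at least $\sK$ honest ones.

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Use Scheme I, whose privacy and noise power were checked in Section \ref{sec:dp}. Let $\Theta=\mathcal G\times\R^\sM\times\Sigma^{\sM\times\sT}$. A state $\theta=(\bx,\mathbf w,\boldsymbol\Gamma)\in\Theta$ defines shares by \eqref{eq:shamir} with $m_j=\beta(w_j)$. It also defines a codeword $\mathbf c(\theta)$ with entries $c_i(\theta)=\prod_j(x_j+u_{ij}(s_{ij}))$.

We claim that $\theta=\theta'$ whenever $\mathbf c(\theta)$ and $\mathbf c(\theta')$ agree at $\sK$ nodes. Since $\sK\ge\sM+1$, Proposition \ref{prop:rigid} applies to every $\sM+1$ of these nodes. It shows that $\bx=\bx'$ and that the shares agree at all $\sK$ nodes. Since $\sK\ge\sT+1$ and $\beta$ is injective, $\mathbf w=\mathbf w'$ and $\boldsymbol\Gamma=\boldsymbol\Gamma'$. This proves the claim.

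The decoder goes through the sets $\mathcal J$ of $\sN-\sE-\sA$ nodes in a fixed order. At the first $\mathcal J$ for which $\by_{\mathcal J}=\mathbf c_{\mathcal J}(\theta')$ for some $\theta'\in\Theta$, it outputs $\prod_j(x'_j-w'_j)$. If there is no such set, it outputs $0$. Each $\mathbf c_{\mathcal J}$ is Borel, and it is injective by the claim. By the Lusin--Souslin theorem, an injective Borel map between standard Borel spaces has a Borel image and a Borel inverse \cite[Corollary 15.2]{kechris}. So the decoder is well defined and Borel.

Fix any input $\ba$. By Lemma \ref{lem:density} the vector $\mathbf X=\ba+\mathbf W$ has a density, so $\mathbf X\in\mathcal G$ almost surely by Proposition \ref{prop:generic}. On this event the true state $\theta=(\mathbf X,\mathbf W,\boldsymbol\Gamma)$ lies in $\Theta$. Whatever the faults are, some set $\mathcal J$ consists of honest nodes, so the search succeeds. The codeword it finds agrees with $\mathbf c(\theta)$ at $\sK$ honest nodes, so $\theta'=\theta$. The output is $\prod_j(X_j-W_j)=\pi(\ba)$. Integrating over $\ba$ gives $\MSE(\mathcal C)=0$.
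\end{proof}

The decoder for Scheme II is the following. It outputs $0$ if some step cannot be carried out.

\medskip
\noindent\textbf{Algorithm 1: Decoding Scheme II}
\begin{enumerate}
\item Discard the positions with $y_i\in\{0,\bot\}$. At the others, compute $k_i$ and $h_i$ by \eqref{eq:Z}.
\item Read the $\sM$ base-$q$ digits of $k_i\bmod q^\sM$, most significant first, as the shares of node $i$. For each $j$, decode these shares over $\mathbb F_q$ by the Berlekamp--Welch algorithm \cite{welch} to obtain $(\zeta_j,\hat W_j)$.
\item For each set of $\sM$ remaining positions, interpolate the points $(i,h_i)$ by a real polynomial $\hat p$ of degree less than $\sM$. Its \emph{score} is the $(\sN-\sE-\sA)$-th smallest value of $|\hat p(i)-h_i|$ over all remaining positions. Keep the first polynomial $\hat p(z)=\sum_j\hat p_jz^{j-1}$ of least score.
\item Put $\hat A_j=\zeta_j\hat p_j-\hat W_j$, and output the point of $[-n,n]$ nearest to $\prod_j\hat A_j$.
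\end{enumerate}
\medskip

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Let $\mathcal C_n$ be Scheme II with Algorithm 1. Suppose first that $n$ is large and $\mathcal H_n$ holds. By Proposition \ref{prop:digits}, no honest position is discarded, and each honest position yields the correct shares. If $m$ positions remain and $t\le\sA$ of them are adversarial, then $m-t\ge\sN-\sE-\sA$, so $m-2t\ge\sK\ge\sT+1$. This is the condition under which Berlekamp--Welch recovers a polynomial of degree at most $\sT$. So Step 2 is correct.

There are finitely many Vandermonde matrices on $\sM$ distinct points of $[\sN]$, and all are invertible. Hence a polynomial of degree less than $\sM$ that is $O(1/n)$ at $\sM$ such points has coefficients $O(1/n)$. In particular, the interpolant through $\sM$ honest positions is within $O(1/n)$ of $p$ on all of $[\sN]$, so its score is $O(1/n)$. The chosen $\hat p$ is therefore within $O(1/n)$ of $h_i$ at $\sN-\sE-\sA$ positions, of which at least $\sK\ge\sM$ are honest. It follows that $\hat p_j=\zeta_jX_j+O(1/n)$. Since $|W_j-\hat W_j|\le1/n$, we obtain $\hat A_j=A_j+O(1/n)$, whatever the faults and the errors $\rho_i$ are.

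Write $\Pi=\pi(\mathbf A)$. On $\mathcal H_n$ the error of the output is at most $O(1/n)\prod_j(1+|A_j|)+|\Pi|\,\mathbf 1_{\{|\Pi|>n\}}$. In every case it is at most $n+|\Pi|$. Thus
\begin{equation}\label{eq:mse2}
\MSE_P(\mathcal C_n)\le O(n^{-2})\prod_j\mathbb E\big[(1+|A_j|)^2\big]+2\,\mathbb E\big[\Pi^2\mathbf 1_{\{|\Pi|>n\}}\big]+2n^2\,\mathbb P(\mathcal H_n^c)+2\,\mathbb E\big[\Pi^2\mathbf 1_{\mathcal H_n^c}\big].
\end{equation}
We have $\mathbb E[\Pi^2]\le\eta^\sM$ and $n^2\,\mathbb P(\mathcal H_n^c)\le\sum_j\mathbb E[A_j^2\mathbf 1_{\{|A_j|>n\}}]+\sM n^2e^{-\epsilon n}$. By dominated convergence every term of \eqref{eq:mse2} tends to zero, which proves (a).

Under the hypothesis of (b), $\mathbb E[\Pi^4]\le\kappa^\sM$ and $\mathbb P(\mathcal H_n^c)\le\sM\kappa n^{-4}+\sM e^{-\epsilon n}$. The product in the first term of \eqref{eq:mse2} is at most $(1+\kappa^{1/4})^{2\sM}$. The second term is at most $2\kappa^\sM/n^2$. The fourth is at most $2(\kappa^\sM\,\mathbb P(\mathcal H_n^c))^{1/2}$ by the Cauchy--Schwarz inequality. So all four terms are bounded by a constant times $n^{-2}$. The finitely many small $n$ are covered by the bound $n+|\Pi|$ after enlarging $c$.
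\end{proof}

\begin{Remark}
Rounding the stored values is post-processing and preserves privacy. The tolerance in Theorem \ref{thm:finite} is met if the nodes store and multiply floating-point numbers with $(2\sM+5)\log_2n+O(1)$ significant bits. In case (b), error $\gamma$ therefore takes $(\sM+\frac52)\log_2(1/\gamma)$ significant bits plus a constant. The tags have magnitude polynomial in $1/\gamma$. For fixed $\sM$, the number of operations in Algorithm 1 is polynomial in $\sN$.
\end{Remark}

\section{Converse Analysis}\label{sec:converse}
We now prove Theorem \ref{thm:converse}. Partition $[\sN]$ into sets $\mathcal I,\mathcal E,\mathcal A_1,\mathcal A_2$ with $|\mathcal I|=\max\{\sK,0\}$, $|\mathcal E|\le\sE$ and $|\mathcal A_1|,|\mathcal A_2|\le\sA$. Write $\Delta_1=\Delta_{\mathcal E,\mathcal A_1}$ and $\Delta_2=\Delta_{\mathcal E,\mathcal A_2}$. The usual minimum-distance argument reduces the problem to the nodes in $\mathcal I$.

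\begin{lemma}\label{lem:confuse}
If $F_i(\ba,\br)=F_i(\ba',\br')$ for all $i\in\mathcal I$, then $\Delta_1(\ba,\br)+\Delta_2(\ba',\br')\ge|\pi(\ba)-\pi(\ba')|$.
\end{lemma}
\begin{proof}
Let $y_i$ be $\bot$ on $\mathcal E$, $F_i(\ba',\br')$ on $\mathcal A_1$, and $F_i(\ba,\br)$ on $\mathcal A_2\cup\mathcal I$. Then $\by$ lies in both $\mathcal Y_{\mathcal E,\mathcal A_1}(\ba,\br)$ and $\mathcal Y_{\mathcal E,\mathcal A_2}(\ba',\br')$. Apply the triangle inequality at $d(\by)$.
\end{proof}

\subsection{The Case $\sK\le\sT$}
\begin{proof}[Proof of Theorem \ref{thm:converse}(a)]
We use a standard two-point argument. Let $\alpha=\min\{\sqrt\eta,1/\epsilon\}$, and take the deterministic inputs $\ba=(\alpha,\sqrt\eta,\dots,\sqrt\eta)$ and $\ba'=(-\alpha,\sqrt\eta,\dots,\sqrt\eta)$. Let $\mu$ and $\mu'$ be the laws of $(\alpha+R_{i1})_{i\in\mathcal I}$ and $(-\alpha+R_{i1})_{i\in\mathcal I}$. Since $|\mathcal I|\le\sT$, applying the DP inequality $\lceil2\alpha\rceil$ times gives $\mu\ge e^{-\epsilon\lceil2\alpha\rceil}\mu'\ge e^{-2-\epsilon}\mu'$. So $\mu$ and $\mu'$ have a coupling in which the two samples agree with probability at least $e^{-2-\epsilon}$.

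Extend this coupling to two copies $\mathbf R,\mathbf R'$ of the noise matrix with identical columns $2,\dots,\sM$. When the samples agree, Lemma \ref{lem:confuse} gives $\Delta_1(\ba,\mathbf R)^2+\Delta_2(\ba',\mathbf R')^2\ge2\alpha^2\eta^{\sM-1}$. Hence one of the two terms has expectation at least $e^{-2-\epsilon}\alpha^2\eta^{\sM-1}$.
\end{proof}

\subsection{The Case $\sK\le\sM$}
Let $\delta=\min\{\sqrt\eta,\,1/(8\sM^2e^\epsilon)\}$, and let $P$ be uniform on $\Omega=[-\delta,\delta]^\sM$. Call $\br$ \emph{regular} if $|r_{ij}|\ge2\delta$ for all $i\in\mathcal I$ and $j\in[\sM]$. By Lemma \ref{lem:density}, $\mathbf R$ is regular with probability at least $1-4\delta e^\epsilon\sM^2\ge1/2$. For regular $\br$, the map $\ba\mapsto(\ln|F_i(\ba,\br)|)_{i\in\mathcal I}$ is smooth near $\Omega$, with Jacobian matrix
\begin{equation}
\mathbf J_{\br}(\ba)=\Big[\frac1{a_j+r_{ij}}\Big]_{i\in\mathcal I,\,j\in[\sM]}.
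\end{equation}
Both remaining proofs use the fact that column $j$ depends on $\ba$ only through $a_j$.

\begin{Proposition}\label{prop:flow}
There is $c_0>0$, depending only on $\sM$ and $\delta$, with the following property. If $\br$ is regular and $\mathbf J_{\br}$ has rank less than $\sM$ throughout $\Omega$, then $\int_\Omega\big(\Delta_1(\ba,\br)^2+\Delta_2(\ba,\br)^2\big)\,d\ba\ge c_0$.
\end{Proposition}
\begin{proof}
See Appendix \ref{app:flow}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}(b)]
Here $\mathbf J_{\br}$ has fewer than $\sM$ rows, so Proposition \ref{prop:flow} applies to every regular $\br$. Therefore $2\,\MSE_P(\mathcal C)\ge\mathbb E[\Delta_1^2+\Delta_2^2]\ge\frac12c_0(2\delta)^{-\sM}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}(c)]
Here $|\mathcal I|=\sM$. Suppose that $\MSE_P(\mathcal C)=0$. Call $\br$ \emph{exact} if it is regular and $\Delta_1(\cdot,\br)=\Delta_2(\cdot,\br)=0$ almost everywhere on $\Omega$. Then $\mathbf R$ is exact with probability at least $1/2$.

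The columns of $\mathbf R$ are independent. By Fubini's theorem we can fix columns $2,\dots,\sM$ so that the set of first columns that give an exact matrix has positive probability. The projection of this set to $\R^{\mathcal I}$ is uncountable, because $R_{i1}$ has no atoms. It therefore contains one of its own limit points. We obtain exact matrices $\br$ and $\br^{(k)}$, all with the fixed columns, whose first columns restrict on $\mathcal I$ to vectors $\bv$ and $\bv^{(k)}\ne\bv$ with $\bv^{(k)}\to\bv$. After passing to a subsequence, $(\bv^{(k)}-\bv)/\|\bv^{(k)}-\bv\|$ converges to a unit vector $\boldsymbol\xi$.

By Proposition \ref{prop:flow}, the rational function $\det\mathbf J_{\br}$ is not identically zero. So it is nonzero on a dense set of interior points of $\Omega$. Let $\ba^0$ be such a point. Write $\br[\bv']$ for $\br$ with $\bv$ replaced by $\bv'$. The implicit function theorem gives a smooth map $\psi(\ba,\bv')\in\Omega$, defined near $(\ba^0,\bv)$, with
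\begin{equation}\label{eq:implicit}
\psi(\ba,\bv)=\ba,\qquad F_i\big(\psi(\ba,\bv'),\br[\bv']\big)=F_i(\ba,\br)\quad(i\in\mathcal I).
\end{equation}
For large $k$, the map $\psi(\cdot,\bv^{(k)})$ is a diffeomorphism near $\ba^0$, so there it pulls null sets back to null sets. The matrices $\br[\bv^{(k)}]$ and $\br^{(k)}$ agree on the rows in $\mathcal I$. Lemma \ref{lem:confuse} and exactness then give $\pi(\psi(\ba,\bv^{(k)}))=\pi(\ba)$ for almost all $\ba$ near $\ba^0$, and by continuity at $\ba^0$.

Define $\mathbf b(\ba)=\big(\xi_i/(a_1+r_{i1})\big)_{i\in\mathcal I}$. Logarithmic differentiation of \eqref{eq:implicit} shows that the derivative of $\psi(\ba^0,\cdot)$ at $\bv$ in direction $\boldsymbol\xi$ is $-\mathbf J_{\br}(\ba^0)^{-1}\mathbf b(\ba^0)$. Taking difference quotients as $k\to\infty$, we get $\nabla\pi(\ba^0)\cdot\mathbf J_{\br}(\ba^0)^{-1}\mathbf b(\ba^0)=0$. Let $D_j(\ba)$ be the determinant of $\mathbf J_{\br}(\ba)$ with column $j$ replaced by $\mathbf b(\ba)$. By Cramer's rule,
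\begin{equation}\label{eq:cramer}
\sum_{j=1}^{\sM}D_j(\ba)\prod_{l\ne j}a_l=0
\end{equation}
on a dense subset of $\Omega$, and hence on all of $\Omega$.

For $j\ge2$ the function $D_j$ does not depend on $a_j$. Setting $a_j=0$ in \eqref{eq:cramer} removes all other terms and shows that $D_j\equiv0$. Then \eqref{eq:cramer} gives $D_1\equiv0$ as well. By Cramer's rule again, $\mathbf b(\ba^0)=\mathbf 0$. This contradicts $\boldsymbol\xi\ne\mathbf 0$.
\end{proof}

\appendices
\section{Proofs for Scheme I}
\subsection{Proof of Proposition \ref{prop:generic}}\label{app:generic}
For a compact set $\mathcal K'\subset\R$, let $\mathcal N_m(\mathcal K')$ be the set of points of $\R^m$ at which some nonzero polynomial over $\mathbb Q(\mathcal K')$ vanishes. After clearing denominators, it is the union, over all $k$ and all integer polynomials $f$ in $k+m$ variables, of the projections to $\R^m$ of the sets
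\[
\{(\mathbf t,\bx)\in(\mathcal K')^k\times\R^m:\ f(\mathbf t,\bx)=0,\ f(\mathbf t,\cdot)\not\equiv0\}.
\]
Each such set is the intersection of a closed set and an open set in $\R^{k+m}$, so it is a countable union of compact sets. The same then holds for $\mathcal N_m(\mathcal K')$, which is therefore Borel.

Let $\mathcal S\subset\R$ be finite. Then $\mathcal N_1(\mathcal K\cup\mathcal S)$ is the field of reals that are algebraic over $\mathbb L(\mathcal S)$, and it has finite transcendence degree over $\mathbb L$. The unused points of $\mathcal P$ form an infinite set that is algebraically independent over $\mathbb L$. Hence this field is not all of $\R$. By Steinhaus's theorem \cite{steinhaus}, the difference set of a set of positive measure contains an interval around $0$. So a measurable proper additive subgroup of $\R$ is null, and in particular $\mathcal N_1(\mathcal K\cup\mathcal S)$ is null.

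If $(x_1,\dots,x_{m-1})\notin\mathcal N_{m-1}(\mathcal K)$, the section of $\mathcal N_m(\mathcal K)$ over this point lies in the null set $\mathcal N_1(\mathcal K\cup\{x_1,\dots,x_{m-1}\})$. By induction and Fubini's theorem, every $\mathcal N_m(\mathcal K)$ is null. Finally, $\mathcal G=\R^\sM\setminus\mathcal N_\sM(\mathcal K)$. \qed

\subsection{Proof of Proposition \ref{prop:rigid}}\label{app:rigid}
Abbreviate $u_{ij}=u_{ij}(s_{ij})$ and $u'_{ij}=u_{ij}(s'_{ij})$. Define polynomial maps $G,G':\mathbb C^\sM\to\mathbb C^{\mathcal I}$ by
\[
G_i(\bz)=\prod_j(z_j+u_{ij}),\qquad G'_i(\bz)=\prod_j(z_j+u'_{ij}).
\]
By \eqref{eq:indep}, for each $j$ the numbers $u_{ij}$, $i\in\mathcal I$, are distinct, and so are the numbers $u'_{ij}$.

Suppose that $G(\bx)=G'(\bx')$ but $(\bx,\bs)\ne(\bx',\bs')$. If $\bs\ne\bs'$, let $i_0\in\mathcal I$ be a node at which they differ. Otherwise let $i_0\in\mathcal I$ be arbitrary. Fix a bijection $\nu:[\sM]\to\mathcal I\setminus\{i_0\}$, and define $\bz^*$ by $z^*_j=-u_{\nu(j)j}$. Then $G_i(\bz^*)=0$ for every $i\ne i_0$. We move the collision from $\bx$ to points near $\bz^*$, where it can be ruled out directly.

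\emph{Step 1: collisions are dense.} Let
\[
\mathcal Z=\{\bz\in\mathbb C^\sM:\ \text{there is }\bz'\in\mathbb C^\sM\text{ with }G(\bz)=G'(\bz')\text{ and }(\bz,\bs)\ne(\bz',\bs')\}.
\]
The last condition is automatic if $\bs\ne\bs'$, and it means $\bz\ne\bz'$ otherwise. We use quantifier elimination for algebraically closed fields \cite[Theorem 3.2.2]{marker}. It states that a subset of $\mathbb C^\sM$ defined from polynomial equations over a subfield, using Boolean operations and quantifiers, is a finite Boolean combination of zero sets of polynomials over that subfield. Thus membership of $\bz$ in $\mathcal Z$ depends only on which of certain nonzero polynomials $f_1,\dots,f_m$ over $\mathbb L$ vanish at $\bz$. None of them vanishes at the generic point $\bx$, and $\bx\in\mathcal Z$. So $\mathcal Z$ contains the set $\{f_1\cdots f_m\ne0\}$, which is dense in the Euclidean topology. Choose $\bz^{(k)}\in\mathcal Z$ with $\bz^{(k)}\to\bz^*$, and let $\bv^{(k)}$ be a corresponding point $\bz'$.

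\emph{Step 2: the points $\bv^{(k)}$ are bounded.} Let $D_{\min}>0$ be the least value of $|u'_{ij}-u'_{i'j}|$ over all $j$ and all $i\ne i'$ in $\mathcal I$. Fix $\bv\in\mathbb C^\sM$. For each $j$, at most one node $i$ has $|v_j+u'_{ij}|<D_{\min}/2$. Since $|\mathcal I|>\sM$, there is a node $i$ at which all $\sM$ factors have modulus at least $D_{\min}/2$. For that node and every $j$,
\[
|v_j+u'_{ij}|\le(2/D_{\min})^{\sM-1}|G'_i(\bv)|.
\]
The values $G'(\bv^{(k)})=G(\bz^{(k)})$ are bounded, so the points $\bv^{(k)}$ are bounded too. Passing to a subsequence, we have $\bv^{(k)}\to\bv^*$ with $G'(\bv^*)=G(\bz^*)$.

\emph{Step 3: the limit determines the shares.} For each of the $\sM$ nodes $i\ne i_0$ we have $G'_i(\bv^*)=0$, so $v^*_j=-u'_{ij}$ for some $j$. One index $j$ cannot serve two nodes. Hence $v^*_j=-u'_{\nu'(j)j}$ for a bijection $\nu':[\sM]\to\mathcal I\setminus\{i_0\}$. The equation at $i_0$ now reads
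\begin{equation}
\prod_j\big(u_{i_0j}-u_{\nu(j)j}\big)=\prod_j\big(u'_{i_0j}-u'_{\nu'(j)j}\big).
\end{equation}
By \eqref{eq:indep}, this is an identity of polynomials in indeterminates indexed by the triples $(i,j,s)$. The same indeterminates must therefore occur on both sides. For a given $j$, those on the left are $(i_0,j,s_{i_0j})$ and $(\nu(j),j,s_{\nu(j)j})$. Those on the right are $(i_0,j,s'_{i_0j})$ and $(\nu'(j),j,s'_{\nu'(j)j})$. It follows that $\nu=\nu'$ and that $s_{i_0j}=s'_{i_0j}$ for all $j$. By the choice of $i_0$, this forces $\bs=\bs'$. Consequently $G=G'$ and $\bv^*=\bz^*$.

\emph{Step 4: $G$ is injective near $\bz^*$.} Since $\bs=\bs'$, the points $\bz^{(k)}$ and $\bv^{(k)}$ are distinct. They have the same image under $G$, and both tend to $\bz^*$. However, the Jacobian matrix of $(G_{\nu(1)},\dots,G_{\nu(\sM)})$ at $\bz^*$ is diagonal, with $j$-th entry $\prod_{l\ne j}(u_{\nu(j)l}-u_{\nu(l)l})\ne0$. By the inverse function theorem, $G$ is injective near $\bz^*$. This is a contradiction. \qed

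\section{Proof of Proposition \ref{prop:flow}}\label{app:flow}
We construct a volume-preserving flow that fixes the outputs on $\mathcal I$ and changes the product.

Let $k<\sM$ be the largest rank of $\mathbf J_{\br}$ on $\Omega$. Choose a $k\times(k+1)$ submatrix that has rank $k$ at some point of $\Omega$. For each of its columns $j$, let $V_j(\ba)$ be the minor obtained by deleting that column, taken with alternating signs. An empty minor equals $1$. Put $V_j=0$ for the other indices $j$. Then $\mathbf V=(V_1,\dots,V_\sM)$ is not identically zero. Up to sign, each entry of $\mathbf J_{\br}\mathbf V$ is a minor of order $k+1$ or a determinant with a repeated row, so $\mathbf J_{\br}\mathbf V=\mathbf 0$ on $\Omega$. Also, $V_j$ does not depend on $a_j$, so $\mathbf V$ has zero divergence.

After multiplying $\mathbf V$ by a constant, we can write
\begin{equation}\label{eq:family}
V_j(\ba)=\frac{p_j(\ba)}{\prod_{l\ne j}\prod_{i\in\mathcal I}(1+t_{il}a_l)},\qquad|t_{il}|\le\frac1{2\delta},
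\end{equation}
with $t_{il}=1/r_{il}$. Here $p_j$ is a polynomial that does not involve $a_j$ and has degree at most $\sM$ in each variable, and the coefficients of $p_1,\dots,p_\sM$ together form a unit vector.

Consider all fields of the form \eqref{eq:family} subject to these constraints. Their parameters range over a compact set, and every factor in the denominators is at least $1/2$ on $\Omega$. So these fields and their first derivatives are bounded in norm on $\Omega$ by a constant $c_1$. Let $\Omega'=[-\delta/2,\delta/2]^\sM$. For every such field, the function $\mathbf V\cdot\nabla\pi=\sum_jV_j\prod_{l\ne j}a_l$ is not identically zero on $\Omega'$. To see this, choose $j$ with $p_j\ne0$ and set $a_j=0$, which leaves only the nonzero term $V_j\prod_{l\ne j}a_l$. By continuity and compactness,
\begin{equation}
\|\mathbf V\cdot\nabla\pi\|_{L^2(\Omega')}\ge c_2>0.
\end{equation}
Since $|\mathcal I|\le\sM$, the constants $c_1$ and $c_2$ can be chosen to depend only on $\sM$ and $\delta$.

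Let $\phi_\tau$ be the flow of the field $\mathbf V$ constructed from $\br$. For $0<\tau<\delta/(2c_1)$, it maps $\Omega'$ injectively into $\Omega$. It preserves volume because the divergence is zero. It preserves $F_i(\cdot,\br)$ for $i\in\mathcal I$ because $\mathbf J_{\br}\mathbf V=\mathbf 0$. By Taylor's theorem,
\[
\big|\pi(\phi_\tau(\ba))-\pi(\ba)-\tau\,(\mathbf V\cdot\nabla\pi)(\ba)\big|\le c_3\tau^2\qquad(\ba\in\Omega'),
\]
where $c_3$ depends only on $\sM$ and $\delta$. Hence there is $\tau>0$, depending only on $\sM$ and $\delta$, with $\|\pi\circ\phi_\tau-\pi\|_{L^2(\Omega')}\ge c_2\tau/2$.

Lemma \ref{lem:confuse} gives $\Delta_1(\ba,\br)+\Delta_2(\phi_\tau(\ba),\br)\ge|\pi(\phi_\tau(\ba))-\pi(\ba)|$ on $\Omega'$. Taking $L^2$ norms and using volume preservation, we obtain
\[
\|\Delta_1(\cdot,\br)\|_{L^2(\Omega)}+\|\Delta_2(\cdot,\br)\|_{L^2(\Omega)}\ge c_2\tau/2.
\]
The proposition follows with $c_0=c_2^2\tau^2/8$. \qed

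\end{document}
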